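\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bH}{\boldsymbol{\mathcal{H}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\tS}{\widetilde{\mathbf{S}}}
\newcommand{\emp}{\operatorname{emp}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{The Transferability of Downsampled Graph Convolutional Networks for All Input Signals:\\ Action Convergence of Random Matrices with an Explicit Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
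\maketitle

\begin{abstract}
Guarantees for training graph convolutional networks (GCNs) on a downsampled random graph usually assume that the input signal is generated independently of the edges. This excludes learned node embeddings and adversarial inputs. In this paper, we bound the transfer error over all bounded input signals, for the centered, variance-preserving shift operator. If a graph with $N$ nodes and degree parameter $d$ is downsampled to $n$ nodes, the expected error is $O((N/dn)^c+(\log^*n)^{-c})$. It therefore vanishes when $dn/N\to\infty$, and this condition cannot be dropped. The main step is to prove that random matrices with independent entries are action convergent, with a universal limit and an explicit rate. This answers a question of Backhausz and Szegedy. The rate comes from a finite-size estimate for the free energy of every local model on random regular graphs, which also makes the limits computable.
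\end{abstract}

\section{Introduction}
Training a graph convolutional network (GCN) on a large graph is expensive. A common remedy is to train on a small sample of the graph and to reuse the weights. Shu et al.\ \cite{shu} asked how the resulting error depends on the original size $N$, the expected degree $d$ and the sample size $n$. Their bound displays all three parameters, but it does not tend to zero.

Their analysis, like \cite{ruiz,keriven}, takes the input signal to be a fixed function of latent node positions. In many applications the signal depends on the edges themselves. For example, node embeddings are trained with the weights in combinatorial optimization \cite{schuetz}, and an adversary chooses a perturbation after seeing the graph. Such signals exploit the random fluctuations of the edges, which a graphon does not record. Can a network then do the same things on the sample as on the original graph?

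Related research provides the language for this question. Backhausz and Szegedy \cite{action} compare operators by the joint laws of $(v,Av)$ over all bounded signals $v$, and call the resulting notion \emph{action convergence}. Network outputs and optimal values are continuous in this and related topologies \cite{le,amran,leweber}. The missing fact is that \textbf{random operators of different sizes are close}. For i.i.d.\ sign matrices, \cite{action} proves convergence along subsequences and leaves the full sequence open. The bounded-degree counterpart is the local-global convergence conjecture \cite{hls,bbs}. Interpolation yields limits for objectives with a convexity property \cite{bgt}. Ho \cite{ho} and Chen, Ho and Issa \cite{chi} recently removed convexity for Gaussian vector spin glasses. There the energy is linear in the random couplings, whereas a network applies nonlinear functions to $Av$.

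This paper proves the missing convergence, with a rate, and deduces a downsampling theorem for all signals.

\textbf{Contributions:}
\begin{itemize}
\item We bound the transfer error over all bounded signals and weights in terms of $N$, $n$ and $d$, and identify $dn/N\to\infty$ as the threshold for transfer.
\item We prove action convergence of i.i.d.\ matrices, Wigner matrices and centered random graphs of diverging degree.
\item We give an explicit size beyond which every local free energy of a random regular graph is within $\varepsilon$ of its limit.
\end{itemize}

\section{Preliminaries}
Let $\tS$ be a shift operator on $n$ nodes with latent features $u_i\in[0,1]$. The input $\mathbf X^0$ consists of a fixed column $X(u_i)$ and a \emph{free signal} $\bx\in[-1,1]^{n\times F}$. The layers and the output are
\begin{equation}\label{layer}
\mathbf X^l=\sigma\big(\mathbf X^{l-1}\mathbf H_0^l+\tS\,\mathbf X^{l-1}\mathbf H_1^l\big),\qquad \Phi(\tS,\bx,\bH)=\mathbf X^L .
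\end{equation}

To compare different sizes, let $\emp(\cdot)$ be the empirical law of the rows of a matrix. Let $\rho$ be the Wasserstein distance for the cost $\min(1,\|y-y'\|_\infty)$, and let $\rho_H$ be the Hausdorff distance between sets of laws. The distance $\rho$ is uniformly equivalent to the L\'evy--Prokhorov distance. It is also the truncated $L^1$ distance between piecewise constant interpolations, under the best alignment of nodes.

We write $\mathrm{Tow}(h)$ for a tower of $\lceil h\rceil$ twos, and $\log^*$ for its inverse. Entropy is denoted by $H$.

\section{A Sparse Graph Model and Downsampling}
\subsection{A Sparse Random Graph Model}
Let $W:[0,1]^2\to[0,1]$ be symmetric and let $0<d\le N$. Draw $u_1,\dots,u_N$ independently and uniformly. Join $i\ne j$ independently with probability $\mathbf P_N(i,j)=(d/N)W(u_i,u_j)$, and let $\mathbf S_N$ be the adjacency matrix.

\subsection{Downsampling}
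As in \cite{shu}, the small graph has $n\le N$ nodes and the same connection rule. It may be a uniformly sampled induced subgraph or an independent draw. Its degree parameter is $d_n=dn/N$. On both graphs we use
\begin{equation}
\tS_n=(\mathbf S_n-\mathbf P_n)/\sqrt{d_n}.
\end{equation}
This normalization keeps the edge fluctuations at order one. Division by $d_n$ would erase them.

\begin{definition}
(Transfer Error for All Signals). Let
$\mathcal O_n(\bH)=\{\emp(u,\bx,\Phi(\tS_n,\bx,\bH)):\bx\in[-1,1]^{n\times F}\}$. The transfer error is
$e(N,n)=\sup_{\bH}\rho_H(\mathcal O_N(\bH),\mathcal O_n(\bH))$.
\end{definition}

\section{Transferability of Graph Convolutional Networks}
We use three assumptions.

\textbf{AS1}: The kernel $W$ and the function $X:[0,1]\to[-1,1]$ are $A_w$-Lipschitz.

\textbf{AS2}: The activation $\sigma:\mathbb R\to[-1,1]$ is $1$-Lipschitz, as are Tanh and clipped ReLU.

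\textbf{AS3}: Each layer has at most $F$ output features, and all weights lie in $[-A_h,A_h]$.

\begin{theorem}\label{main}
(GCN Downsampling Transferability for All Signals). Under AS1--AS3 there are $c=c(L)>0$ and $C=C(L,F,A_w,A_h)$ such that, for all $3\le n\le N$ and $0<d\le N$,
\begin{equation}
\E\{e(N,n)\}\le C\Big\{\Big(\frac{N}{dn}\Big)^{c}+(\log^*n)^{-c}\Big\}.
\end{equation}
\end{theorem}

\begin{proposition}\label{converse}
Let $W\equiv1$ and $\Phi=\tanh(\tS\bx)$. If $d\to\infty$, $d\le N/2$, and $dn/N$ stays bounded, then $\liminf\E\{e(N,n)\}>0$.
\end{proposition}

\textbf{Discussion}. Take a loss with values in $[0,1]$ that is $1$-Lipschitz in $(u_i,\bx(i),\Phi(i))$. For every choice of weights, its minimum average over signals differs between the two graphs by at most $e(N,n)$. The same holds for its maximum. Thus weights that are optimal on the sample are $2e(N,n)$-optimal on the original graph, both with learned embeddings and against adversarial inputs.

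The first term decreases with a smaller original graph, a higher degree and a larger sample, which are the trends reported in \cite{shu}. Since $n\ge d_n$, both terms vanish when $d_n\to\infty$.

The second term is explicit but far too slow for practical use, and we do not claim that it is optimal. The theorem shows that a matching signal exists. It does not give an efficient way to find it.

\section{Limits of Random Shift Operators}
Let $\omega:[0,1]^2\to[0,1]$ be symmetric and $A_w$-Lipschitz, and let $\tau\le1$. Consider an $n\times n$ random matrix $A$ with entries bounded by $\tau$. Given i.i.d.\ uniform $u_i$, its off-diagonal entries are centered with variances $\omega(u_i,u_j)/n$. They are either all independent, or independent subject to $A=A^\top$. The \emph{$k$-profile} is
\[
\cP_k(A)=\{\emp(u,V,AV):V\in[-1,1]^{n\times k}\}.
\]
Action convergence means Hausdorff convergence of every profile, with the coordinate $u$ omitted.

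\begin{theorem}\label{matrix}
(Action Convergence). There is a deterministic set $\cP_k$, depending only on $k$, $\omega$ and the symmetry class, such that for $n\ge3$, with probability at least $1-e^{-\sqrt n}$,
\[
\rho_H(\cP_k(A),\cP_k)\le C(k,A_w)\big\{\tau^{1/8}+(\log^*n)^{-c}\big\}.
\]
Here $c>0$ is absolute. In particular, matrices with independent uniform entries $\pm n^{-1/2}$ are almost surely action convergent.
\end{theorem}

The proof passes through bounded degree. Give each of $n$ vertices $D\ge3$ half-edges. Let $\Omega_n$ consist of all ways to match the half-edges in pairs and to give each half-edge a \emph{mark} from a finite set $\cA$. The \emph{$r$-type} of a vertex is the isomorphism class of its radius-$r$ ball in the universal covering tree, with all decorations of its vertices and their half-edges. The \emph{$r$-statistic} is the empirical law of these types.

For a coloring $\chi\in[q]^n$, let $\mu_{G,\chi}$ be its $r_0$-statistic. For $G$ uniform in $\Omega_n$, put
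\[
Z(G)=\sum_\chi e^{n g(\mu_{G,\chi})},\qquad F_n=\frac1n\E\log Z(G).
\]

\begin{theorem}\label{core}
(Explicit Finite-Size Bound). Let $g$ be $\beta$-Lipschitz in total variation, where $\beta,r_0\ge1$. Put $P=\max(D^{r_0},|\cA|,\log q,\beta,1/\varepsilon)$. Then $|F_n-F_N|\le\varepsilon$ for all even $n,N\ge\mathrm{Tow}(P^{C_0})$, where $C_0$ is absolute.
\end{theorem}

\textbf{Discussion}. Taking $g$ to be a large negative multiple of the distance to a prescribed statistic gives local-global convergence along even sizes, with a rate. For computable $g$, the limit can be found to any precision by enumeration at a known size.

The proof of Theorem \ref{core} has three steps.
\begin{enumerate}
\item At size $n$, we rewire a few edges so that the relevant colorings look locally like a Markov chain on the tree.
\item A first-moment bound then shows that the belief propagation fixed points of this chain have small Bethe value. This condition does not involve $n$.
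\item At size $N$, the same condition lets us plant the chain while hardly changing the law of the graph.
\end{enumerate}
The entropy count and Markov approximation come from \cite{bowen,bbs}. The rewiring is a local form of Marton's coupling \cite{marton}, and its radius is chosen as in strong regularity \cite{afks}. The second step uses endogeny \cite{ab} and the potential method of \cite{kymp}. The third is a cavity computation \cite{ass,ckpz,dm} with pinning \cite{montanari}. The comparison of sparse and dense matrices follows the idea of \cite{dms}.

\appendices
\section{Preliminaries}
The following convention applies in Appendices A--C. The \emph{parameters} of a statement are its fixed numbers, their reciprocals and its alphabet sizes. A number is \emph{elementary} if it is at most a tower of exponentials of absolute height in the parameters. The letter $C$ denotes elementary numbers. The symbol $o(1)$ denotes a quantity that is below any $\gamma>0$ once $n$ exceeds an elementary function of the parameters and $1/\gamma$. All graph sizes are even.

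\subsection{Labelled Graphs}
Write $h'$ for the partner of a half-edge $h$. Let $\cX$ be a finite set of \emph{labels} with an involution $x\mapsto\bar x$. Given labels $x_h$ on the half-edges, an edge is \emph{consistent} if $x_{h'}=\bar x_h$. The \emph{star} of a vertex lists the marks and labels of its half-edges.

A \emph{star law} is a permutation-invariant law $\nu$ on $(\cA\times\cX)^D$ whose label marginal $w$ satisfies $w(\bar x)=w(x)$. Empirical star laws are always symmetrized. Put
\[
\Sigma(\nu)=H(\nu)-\tfrac D2H(w)-D\log|\cA|.
\]
The \emph{Markov tree} of $\nu$ has a root star drawn from $\nu$. Each further star is drawn from $\nu$, conditioned on consistency with its parent. The \emph{branch behind $h$} is the side of its edge that contains $h$. The vertex of $h$ is level one of this branch.

A graph is \emph{$r$-treelike} if at most $n/\sqrt{\log n}$ vertices lie within distance $r$ of a cycle of length at most $2r+2$.

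\begin{lemma}\label{basic}
(a) At most $n^C|\Omega_n|e^{n\Sigma(\nu)}$ consistently labelled graphs have star law $\nu$.

(b) If every label has frequency at least $\alpha$ and $n\ge C$, a uniform consistent matching is $r$-treelike except with probability $\exp(-n\sqrt{\log n}/C)$.

(c) Suppose that $f:\Omega_n\to\mathbb R$ changes by at most $M$ per changed edge or mark. Then $\E e^{\lambda(f-\E f)}\le e^{c_1DM^2n\lambda^2}$, with $c_1$ absolute. If a law $Q$ has relative entropy $\cD$ from the uniform law, then $\E_Qf\le\E f+2M\sqrt{c_1Dn\cD}$.
\end{lemma}
\textit{Proof.} (a) There are at most $e^{nH(\nu)}$ assignments of stars. By Stirling's formula, a fraction at most $n^Ce^{-DnH(w)/2}$ of the matchings is consistent with each.

(b) A graph that fails has $s=\lceil n/(C\sqrt{\log n})\rceil$ disjoint short cycles. The expected number of such families is at most $C^s/s!$.

(c) Apply Azuma's inequality to the martingale that exposes marks and edges \cite{wormald}. Then use $\lambda\E_Qf\le\cD+\log\E e^{\lambda f}$. \hfill$\square$

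\subsection{Channels}
Fix a star law with $\nu\ge\alpha>0$ everywhere. A \emph{channel} $p$ is the law of the posterior vector $\mu$ after an observation of $x\sim w$. Equivalently, it is a law on the simplex with mean $w$. We use the Euclidean norm on the simplex and the Wasserstein distance $\cW$ between channels.

Write $p\preceq p'$ if a $p$-observation can be simulated from a $p'$-observation. By Blackwell's theorem \cite{blackwell}, this holds if and only if $\int\varphi\,dp\ge\int\varphi\,dp'$ for every continuous concave $\varphi$. In such a simulation the posteriors form a martingale, so
\begin{equation}\label{mart}
\E\|\mu-\mu'\|^2=\mathsf e(p')-\mathsf e(p),\qquad \mathsf e(p):=\int\|\mu\|^2dp\in[0,1].
\end{equation}

Let $T(p)$ be the channel on the first label $x_1$ of a star that observes all its marks and independent $p$-observations of $\bar x_2,\dots,\bar x_D$. Its posterior is
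\begin{equation}\label{bp}
\mu(x_1)\propto\sum_{x_2,\dots,x_D}\nu(a,x)\prod_{i\ge2}\frac{\mu_i(\bar x_i)}{w(x_i)}.
\end{equation}
Hence $T$ is monotone and $C$-Lipschitz, and all coordinates of its posteriors are at least $\alpha$. Let $p_*$ be the channel that reveals $x$, and let $p_\circ$ be the one that reveals nothing. Define
\[
\mathsf E_\delta p=(1-\delta)p+\delta p_\circ,\qquad \mathsf R_\eta p=(1-\eta)p+\eta p_*,\qquad \Gamma_\eta=\mathsf R_\eta T .
\]
We call $p$ \emph{$(\delta,\xi)$-fixed} if $\cW(p,T\mathsf E_\delta p)\le\xi$.

Let $I(p,p')$ be the mutual information between conditionally independent observations of $x$ and $\bar x$. Let $J(p)$ be the relative entropy of the marks of a star and $p$-observations of $\bar x_1,\dots,\bar x_D$, with respect to uniform marks and independent observations. Each has the form $\E\,\zeta\log\zeta$, for independent posteriors and uniform $a$, with respectively
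\begin{equation}\label{zeta}
\zeta=\sum_x\frac{\mu(x)\mu'(\bar x)}{w(x)},\qquad
\zeta=|\cA|^D\sum_x\nu(a,x)\prod_{i}\frac{\mu_i(\bar x_i)}{w(x_i)}.
\end{equation}
In particular, $I$ is symmetric and bilinear. The \emph{Bethe value} is $B(p)=J(p)-\frac D2I(p,p)$. By \eqref{zeta}, $|B(p)-B(p')|\le C\cW(p,p')^{1/2}$.

\begin{lemma}\label{channel}
(a) There is an elementary $C_1$ such that $\Gamma_\eta p\succeq\Gamma_{\eta-s}p'$ whenever $C_1\cW(p,p')\le s\le\eta$.

(b) If $\eta\le1/2$ and $p\preceq\Gamma_\eta p$, then $\Gamma_\eta^jp$ increases to a fixed point $p_\infty$ with $B(p_\infty)\ge B(p)-C\eta$.

Neither constant depends on $\eta$ or $s$.
\end{lemma}
\textit{Proof.} (a) Let $\varphi$ be concave. After subtracting an affine function, it vanishes at the vertices of the simplex and is nonnegative. Then $\mu\ge\lambda\mu'$ coordinatewise implies $\varphi(\mu)\ge\lambda\varphi(\mu')$. Let $m$ be its maximum on $\{\mu\ge\alpha\}$. On this set, $\varphi$ is therefore at least $\alpha m$ and is $(m/\alpha)$-Lipschitz.

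If $\cW(Tp,Tp')\le\alpha^2s$, we obtain $(1-s)\int\varphi\,dTp\le\int\varphi\,dTp'$. Thus $\mathsf R_sTp\succeq Tp'$. Apply $\mathsf R_{\eta-s}$, and note that $\mathsf R_\eta$ reveals more often than $\mathsf R_{\eta-s}\mathsf R_s$.

(b) Convergence follows from \eqref{mart}. If $v\preceq v'$ and $z\preceq z'$, then
\begin{equation}\label{super}
I(v'-v,z'-z)\ge0.
\end{equation}
Indeed, the left side is the mutual information between the two finer observations given the two coarser ones.

The functional $J$ is multilinear in its $D$ channels. By the chain rule, its derivative at $v$ in a direction $\dot v$ is $DI(\dot v,Tv)$. Hence
\[
\Psi(v)=J(v)-\frac{D}{2(1-\eta)}I(v-\eta p_*,v-\eta p_*)
\]
has derivative $\frac D{1-\eta}I(\dot v,\Gamma_\eta v-v)$. On the segment from $\Gamma_\eta^jp$ to $\Gamma_\eta^{j+1}p$ we have $v\preceq\Gamma_\eta^{j+1}p\preceq\Gamma_\eta v$. So $\Psi$ increases by \eqref{super}. Finally, $|\Psi-B|\le C\eta$. \hfill$\square$

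\section{Proof of Sampling Lemmas}
\begin{lemma}\label{rewire}
(Rewiring). Given $r$ and $\gamma,\kappa,\Lambda,\alpha>0$, there is an elementary $r'$ for which the following holds when $n\ge C$. Fix $n$ stars with star law $\nu\ge\alpha$, and let $\MM$ be their set of consistent matchings. Suppose that $U\subset\TT\subset\MM$, that all members of $\TT$ have the same $r'$-statistic, and that
\[
|\TT|\ge e^{-\kappa n}|\MM|,\qquad |U|\ge e^{-\Lambda n}|\MM|.
\]
Then there is $U'\subset\MM$ with $|U'|\ge n^{-C}|U|$. Each member of $U'$ differs from a member of $U$ in at most $n\sqrt{D\kappa}$ edges, and its $r$-statistic is within $\gamma$ of that of the Markov tree.
\end{lemma}
\textit{Proof.} Let $K=\lceil 8D^{2r}/\gamma\rceil$, $r_j=j(2r+3)$ and $r'=r_K+1$. Give each edge an independent uniform \emph{time} in $[K]$, written on both half-edges.

Call a timed member of $\TT$ \emph{regular} if it is $r'$-treelike and its timed $r'$-statistic is within $o(1)$ of the one obtained from independent times on the tree. By Lemma \ref{basic}(b) and bounded differences, at least half of the timed members of $\TT$ are regular. The same holds for $U$.

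\emph{Step 1: tables.} The \emph{class} of a half-edge of time $j$ is the decorated branch of $r_j$ levels behind it, using only edges of time less than $j$. Let $m_j$ be the number of edges of time $j$. Let $\pi_j$ be the symmetric empirical law of the classes at their two ends. Let $\pi_j^0$ have the same marginals, with the two classes independent given the label.

Consider a uniform timed member of $\MM$. Given the times of the half-edges, the matchings at different times are independent and uniform. By Stirling's formula, the probability of the table $\pi_j$ given the earlier edges is, up to a factor $n^{C}$,
\begin{equation}\label{table}
\exp\{-m_j(H(\pi_j^0)-H(\pi_j))\}=\exp\{-m_j\KL(\pi_j\|\pi_j^0)\}.
\end{equation}
All regular members have the same tables up to $o(1)$, and together they have probability at least $e^{-\kappa n}/2$. There are at most $n^C$ sequences of tables. Hence every regular member satisfies
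\begin{equation}\label{budget}
\sum_jm_j\KL(\pi_j\|\pi_j^0)\le(\kappa+o(1))n.
\end{equation}

\emph{Step 2: rewiring.} Round the counts $2m_j\pi_j^0$ down to even integers, and complete them by a fixed rule to a feasible table $\pi_j'$. This changes the counts by at most $C$. For $j=K,\dots,1$, cut a uniform set of surplus edges from each pair of classes. Rematch the freed half-edges uniformly, subject to obtaining $\pi_j'$. By Pinsker's inequality, Cauchy--Schwarz and \eqref{budget}, at most $\frac n2\sqrt{D\kappa}+o(n)$ edges change.

At step $j$ the earlier edges are still the original ones. The step commutes with class-preserving permutations of the half-edges of time $j$. These act transitively on the matchings with a given table. So the uniform law with table $\pi_j$ is sent to the uniform law with table $\pi_j'$.

By \eqref{table}, the first set is at most $n^C$ times as large as the second. Summing over tables, the transition matrix of each step has column sums at most $n^C$. The same is then true of the whole procedure.

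\emph{Step 3: the new statistic.} Fix a regular starting point and a time $j$. From a half-edge of time $j$, explore $2r+1$ levels of new edges of time less than $j$. Each half-edge encountered keeps its partner with a probability determined by their two classes. Otherwise it jumps to a random half-edge, whose law depends only on its own class.

Compare this with the exploration in which all these choices are independent. There are at most $C$ choices. The two can be coupled with error $o(1)$, unless the exploration meets a short original cycle or an edge from a group of fewer than $\sqrt n$ cut, kept or added edges with given classes. Since degrees are bounded, these exceptions concern $o(n)$ starting points.

The law of the independent exploration depends only on the starting class. Indeed, $r_j-r_{j-1}=2r+3$, so this class determines every class met before a jump. The same coupling applies to both ends of a uniform new edge of time $j$, and to two such edges. Their endpoints are far apart in the earlier graph with probability $1-o(1)$.

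The classes at the ends of a new edge have law $\pi_j^0+o(1)$. By Chebyshev's inequality, the following therefore holds with probability $1-o(1)$: under the empirical law of new edges of time $j$, the two explored branches are independent given the label, up to $o(1)$.

Now take a decorated subtree of the radius-$r$ ball whose internal edges have distinct times. Split it at its latest edge, which has label $x$, say. Its frequency is the product of the frequencies of the two parts divided by $w(x)/K$, up to $o(1)$. The Markov tree with independent times satisfies the same recursion, and the frequencies of single stars agree. By induction, all these frequencies agree up to $o(1)$.

In the Markov tree, repeated times have probability at most $(2D^r)^2/K\le\gamma/2$. So the new $r$-statistic is within $\gamma$ of the Markov one.

At least $|U|K^{Dn/2}/2$ starting points thus succeed with probability at least $1/2$. The column bound gives at least $n^{-C}|U|K^{Dn/2}$ distinct outcomes. Forgetting the times gives $U'$. \hfill$\square$

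\begin{lemma}\label{witness}
(Markov Labellings Are Rare). Given $\alpha,\delta,\varepsilon>0$, there are $\xi,\gamma>0$ and $r$, with $1/\xi$, $1/\gamma$ and $r$ elementary, for which the following holds. Let $\nu\ge\alpha$, let $p$ be $(\delta,\xi)$-fixed, and let $n\ge C$. Then at most $e^{-n(B(p)-\varepsilon)}|\Omega_n|$ graphs have a consistent labelling whose $r$-statistic is within $\gamma$ of that of the Markov tree.
\end{lemma}
\textit{Proof.} \emph{Step 1: an attracting fixed point.} Choose $\eta_0$ small in terms of $\varepsilon$ and the other parameters, and then choose $\xi\le\eta_0/C_1$ small. Put $v_0=T\mathsf E_\delta p$. Lemma \ref{channel}(a) gives
\begin{equation}\label{slack}
v_0\preceq\Gamma_{\eta_0}\mathsf E_\delta v_0 .
\end{equation}
So for $\eta\in[\eta_0,2\eta_0]$, the iterates $\Gamma_\eta^jv_0$ increase to a fixed point $v^\eta$. By Lemma \ref{channel}(b), $B(v^\eta)\ge B(p)-\varepsilon/4$.

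The function $\mathsf e(v^\eta)$ is a supremum of continuous functions of $\eta$. Hence $\mathsf e(v^\eta)-2\eta/\eta_0$ has a minimizer $\eta$. Since $0\le\mathsf e\le1$, we have $\eta\ge3\eta_0/2$, and
\[
\mathsf e(v^\eta)-\mathsf e(v^{\eta-s})\le2s/\eta_0\qquad(0\le s\le\eta_0/2).
\]
Write $\Gamma=\Gamma_\eta$, $v=v^\eta$ and $v_j=\Gamma^jv_0$.

By \eqref{mart}, some $i<j$ has $\cW(v_i,v_{i+1})\le j^{-1/2}$. If $s=C_1j^{-1/2}\le\eta_0/2$, Lemma \ref{channel}(a) gives $\Gamma_{\eta-s}v_{i+1}\preceq v_{i+1}$. By monotonicity, $v^{\eta-s}\preceq v_{i+1}\preceq v_j$. Consequently, for every $j\ge1$,
\begin{equation}\label{rate}
\mathsf e(v)-\mathsf e(v_j)\le Cj^{-1/2}.
\end{equation}

\emph{Step 2: the messages are local.} On the Markov tree, independently for each half-edge, let $s_h=x_h$ with probability $\eta$, and let $s_h$ be blank otherwise. On a finite subtree, draw incoming boundary messages as independent $v$-observations. Compute each outgoing message $\mu_h$ by \eqref{bp}, replacing it by the point mass at $x_h$ when $s_h$ is not blank. These laws are consistent because $\Gamma v=v$. They define messages on the whole tree.

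Let $\mathcal F_j$ contain the labels, marks and variables $s$ in the first $j$ levels behind $h$. Given $\mathcal F_j$, the messages entering from level $j+1$ are independent. The message $\mu_h$ is the posterior of $x_h$ given these messages and the marks and variables $s$ of the first $j$ levels.

Split the entering messages at random into $\lceil1/\delta\rceil$ groups. Replace them by conditionally independent copies, one group at a time. Two consecutive configurations agree after one group is erased. By \eqref{slack}, the posterior from the erased data has a channel between $v_{j-1}$ and $v$. So \eqref{mart} and \eqref{rate} bound the effect of each replacement, and the triangle inequality gives
\begin{equation}\label{local}
\E\|\mu_h-\E[\mu_h\mid\mathcal F_j]\|^2\le Cj^{-1/2}.
\end{equation}

\emph{Step 3: a finite code determines the messages.} Partition the simplex by a grid with cells of diameter $\eta_0/(2C_1)$. Let $y_h$ be the cell of $\mu_h$, and let $v'$ be its channel. Lemma \ref{channel}(a) and \eqref{slack} give $\Gamma v'\succeq\Gamma_{\eta_0}v\succeq v_0$.

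Let $\hat\mu_h$ be the posterior computed as in Step 2, with the cells at level $j+1$ in place of the messages. Its channel lies between $v_{j-1}$ and $v$, so $\E\|\mu_h-\hat\mu_h\|^2\le Cj^{-1/2}$.

By averaging over shifts, choose the grid so that the distance from $\mu_h$ to its walls has $(-1/2)$-th moment at most $C$. Then $\hat\mu_h$ and $\E[\mu_h\mid\mathcal F_j]$ each lie in the cell $y_h$, except with probability $Cj^{-1/10}$.

Let $Y_h$ be the isomorphism class of the first $j+1$ levels behind $h$. It is decorated with all marks, and with $(s,y)$ on $h$ and on the half-edges pointing toward $h$. It determines $\hat\mu_h$. It is also determined by the marks and variables $s$ of these levels and the messages entering them. Its channel $v_Y$ thus satisfies $v_{j-1}\preceq v_Y\preceq v$.

Label $h$ by $(Y_h,Y_{h'})$, and let $\lambda$ be the resulting star law. By the chain rule,
\[
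\Sigma(\lambda)=-B(v_Y)+H(\text{outgoing }Y\mid\text{marks, incoming }Y).
\]
Given the marks and incoming variables, $s_h$ determines $\hat\mu_h$, and $(s_h,y_h)$ determines $Y_h$. The last entropy is therefore at most $D\{H(s_h)+H(y_h\mid\hat\mu_h)\}$. The first term is small by the choice of $\eta_0$. The second is small for an elementary $j$, by Fano's inequality. With \eqref{rate}, we can fix $j$ so that $\Sigma(\lambda)\le-B(p)+\varepsilon/2$.

\emph{Step 4: counting.} Use \eqref{local} at a much larger elementary depth. It approximates these labels by functions of the original labels, the marks and the variables $s$ in a bounded ball, with as small an error probability as needed. Choose $r$ large enough to contain all these balls.

On an $r$-treelike graph with a labelling as in the statement, draw the variables $s$ and apply these functions. If $\gamma$ is small, bounded differences shows that some outcome has a star law $\lambda'$ with $\Sigma(\lambda')\le-B(p)+3\varepsilon/4$. Lemma \ref{basic}(a),(b) finishes the proof. \hfill$\square$

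\begin{lemma}\label{plant}
(Planting). Let $\nu\ge\alpha$, $0<\delta<1/2$ and $\xi>0$. Suppose that $b\ge0$ and that $B(p)\le b$ for all $(\delta,\xi)$-fixed $p$. There is a random labelled graph $(G,x)$, with $G\in\Omega_n$ and i.i.d.\ stars of law $\nu$, with the following properties. At most $\delta Dn/2+1$ edges are inconsistent with probability $1-o(1)$, and
\[
\cD(G)\le n(b+D\delta\log|\cX|+o(1)),\qquad H(x\mid G)\ge n(\Sigma(\nu)-o(1)).
\]
Here $\cD$ is relative entropy from the uniform law.
\end{lemma}
\textit{Proof.} Put $t=1-\delta$ and $m(k)=\lfloor tDk/2\rfloor$. Draw the stars. Choose a uniform consistent partial matching of maximum size, and list its edges in random order. Let $n_-$ be the even integer nearest to $(1-\delta/2)n$. For $n_-\le k\le n$, let $G_k$ consist of the first $k$ marked vertices and the list of the first $m(k)$ edges among them.

Except with probability $e^{-n/C}$, these edges exist, at least $n/C$ further edges lie among these vertices, and each label has at least $n/C$ free half-edges. We ignore the exception, which changes all entropies by $o(1)$. Divergences of lists are taken from the uniform law on such lists. Write $\cD_n=\cD(G_n)$.

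Obtain $G$ by completing $G_n$ uniformly and forgetting the order, so that $\cD(G)\le\cD_n$. Given the stars and the edge counts by label, $G_n$ is uniform on a fraction $e^{-m(n)H(w)+o(n)}$ of the lists, for typical counts. Since $H(x\mid G)\ge H(x,G_n)-H(G_n)$, this gives the entropy bound. It remains to bound $\cD_n$.

\emph{Step 1: restarting.} We claim that
\begin{equation}\label{restart}
\cD(G_{n_-})=\cD_{n_-}+o(n).
\end{equation}
Both models have i.i.d.\ stars and are uniform given their star counts and edge counts. Conditioning on these counts changes $\cD$ by at most $C\log n$ on average. Couple the star counts identically. The edge counts then differ by $o(n)$ in expectation.

Deleting a uniform edge with a prescribed label preserves uniformity given the counts. Its position given the graph has density at most $C$ relative to the uniform law. So do the edge and its position given the rest. By the chain rule, the deletion changes $\cD$ by at most $C$. This proves \eqref{restart}.

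\emph{Step 2: pinning.} Fix $k\le n-\sqrt n$. The \emph{base} is $G_k$ without its last $2D$ edges. Both $G_k$ and $G_{k+2}$ determine and extend it.

Reveal the first $i$ stars, where $i$ is uniform in $[\lfloor\sqrt n\rfloor]$ and is the same for every $k$. Let $\cD'$ denote divergence conditional on these \emph{pins}. Then $0\le\cD'-\cD\le C\sqrt n$.

Let $h_i$ be the entropy of star $i+1$ given the base and the first $i$ stars. By exchangeability, the conditional total correlation of the next $j$ stars is $\sum_{l<j}(h_i-h_{i+l})$. Its average over $i$ is at most $Cj^2/\sqrt n$. Thus the labels of $8D$ uniform free half-edges have a product posterior, up to $o(1)$ in expected total variation.

Let $\mu_h$ be the posterior marginals, and let $\hat p$ be their empirical law over free half-edges. Its mean is $w+o(1)$. Adding a small mass at the vertices of the simplex gives a random channel $p$ with $\E\cW(p,\hat p)=o(1)$.

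\emph{Step 3: extensions.} For each vertex after the $k$-th, record its star. Record also which of its half-edges reach the first $k$ vertices by an edge listed before the last base edge. By Chebyshev's inequality, the empirical law of these records is $\nu\otimes\mathrm{Ber}(t)^{D}+o(1)$. The records are exchangeable given the entire labelled list of edges among the first $k$ vertices. Hence those of vertices $k+1$ and $k+2$ are conditionally independent with this law, up to $o(1)$.

The same argument, applied to the unused edges among the first $k$ vertices, shows that the next $3D$ of them have asymptotically independent labels of law $w$. Given these data, the new edges attach to uniform free half-edges with the required labels.

Combining this with Step 2 describes either extension and the labels involved, given the base and pins. Up to $o(1)$, their joint law is that of a uniform extension, weighted by
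\begin{equation}\label{cavity}
\prod_{\text{old }h}\mu_h(x_h)\prod_{\text{new stars}}|\cA|^D\nu(a,x)\prod_{\text{new edges}}\frac{\mathbf 1\{x_{h'}=\bar x_h\}}{w(x_h)}.
\end{equation}
The first product may include one further uniform free half-edge. The true density is at most $C$, apart from events of probability $C/n$ on which its logarithm is at most $C\log n$. So relative entropies may also be computed from \eqref{cavity}, up to $o(1)$.

By \eqref{zeta}, a new vertex with its edges contributes $J(\mathsf E_\delta p)\le J(p)$. A new edge between old vertices contributes $I(p,p)$. The expected number of edges of the second kind in $G_{k+2}$, minus that in $G_k$, is $m(k+2)-m(k)-2Dt\le D(1-2t)$. Hence
\begin{equation}\label{increment}
\cD'(G_{k+2})-\cD'(G_k)\le2\E B(p)+2D\delta\log|\cX|+o(1).
\end{equation}

\emph{Step 4: the fixed point.} Let $\hat p^+$ be the empirical law of the posteriors of free half-edges in $G_{k+2}$. By \eqref{cavity}, a uniform old posterior changes by $o(1)$, so $\E\cW(\hat p^+,p)=o(1)$. Condition on the first half-edge of vertex $k+1$ being free. By \eqref{cavity}, its posterior $\mu^+$ has law $T\mathsf E_\delta p+o(1)$, given the base and pins.

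For a $1$-Lipschitz $\varphi$, put $\psi(p)=\int\varphi\,d(T\mathsf E_\delta p-p)$. Extend $\psi$ to a $C$-Lipschitz function of all laws on the simplex. By symmetry of the unpinned half-edges,
\[
o(1)=\E\Big[\Big(\varphi(\mu^+)-\int\varphi\,d\hat p^+\Big)\psi(\hat p^+)\Big]=\E\psi(p)^2+o(1).
\]
An elementary net of functions $\varphi$ shows that $p$ is $(\delta,\xi)$-fixed with probability $1-o(1)$. Thus $\E B(p)\le b+o(1)$.

Sum \eqref{increment}, bounding each of the last $\sqrt n$ increments by $C\log n$. With \eqref{restart}, this gives
\[
\cD_n\le\cD_{n_-}+(n-n_-)(b+D\delta\log|\cX|)+o(n).
\]
Iterate until the size is below $\sqrt n$. The sizes decrease geometrically, so the errors sum to $o(n)$. \hfill$\square$

\section{Proof of Theorem \ref{core}}
Put $M=2\beta D^{r_0}$. A changed edge or mark changes $ng(\mu_{G,\chi})$, and hence $\log Z$, by at most $M$. We prove that
\begin{equation}\label{goal}
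F_N\ge F_n-O(M\sqrt{D\varepsilon})
\end{equation}
for $\varepsilon\le1$ and $n,N\ge\mathrm{Tow}(P^{O(1)})$, with absolute implied constants. No order between $n$ and $N$ is assumed, so rescaling $\varepsilon$ proves the theorem.

Let $\ell=\lceil DM^2(1+\log q)/\varepsilon^2\rceil$ and $\kappa=(1+\log q)/\ell$. For a radius $R$, make these choices in order.
\begin{itemize}
\item Let $\cX$ be the set of pairs of colored, marked branches with $R$ levels. The involution swaps the pair.
\item Take $\theta,\delta$ small in terms of $R$, $|\cX|$ and $P$, and put $\alpha=\theta|\cA\times\cX|^{-D}/4$.
\item Take $\xi,\gamma,r$ from Lemma \ref{witness}, and then $r'=r'(R)$ from Lemma \ref{rewire}.
\end{itemize}
All these choices are elementary in $R$ and $P$. Put $R_0=r_0$ and $R_{i+1}=R_i+r'(R_i)$. The argument needs $n$ and $N$ to exceed an elementary function of $R_\ell$ and $P$. This is at most $\mathrm{Tow}(P^{O(1)})$.

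\emph{Step 1: a statistic and a radius.} By Lemma \ref{basic}(c), at least half of the graphs in $\Omega_n$ satisfy $|\log Z-nF_n|\le\varepsilon n$. There are at most $n^C$ possible $R_\ell$-statistics. So there is a statistic $\mu$ whose colorings contribute at least $n^{-C}Z$ on at least $n^{-C}|\Omega_n|$ of these graphs. Let $U$ be the set of all such graphs together with these colorings. With $s=F_n-g(\mu)$,
\begin{equation}\label{sizeU}
|U|\ge|\Omega_n|\exp\{n\max(s-\varepsilon,0)-o(n)\}.
\end{equation}
Let $e^{na_i}|\Omega_n|$ count all colored graphs with the same $R_i$-statistic as $\mu$. The numbers $a_i$ decrease and lie in $[-1,\log q]$. Choose $i$ with $a_i-a_{i+1}\le\kappa$, and put $R=R_i$.

Label each $h$ by the branches behind $h$ and $h'$. Let $\nu_0$ be the resulting star law. Any consistent rematching preserves the meaning of these labels, by induction on the number of levels. Hence the colored graphs counted by $a_i$ are exactly the consistently labelled graphs with star law $\nu_0$. Lemma \ref{basic}(a) and \eqref{sizeU} give
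\begin{equation}\label{entropy}
\Sigma(\nu_0)\ge s-\varepsilon-o(1).
\end{equation}

All assignments of stars with law $\nu_0$ are equivalent under permutations of vertices and their half-edges. Fix one, and let $\MM_0$ be its consistent matchings. Those with the $R_{i+1}$-statistic of $\mu$ form a set $\TT_0$ of density at least $e^{-\kappa n}$. They share one labelled $r'$-statistic. Those coming from $U$ have density at least $q^{-n}e^{-o(n)}$.

\emph{Step 2: positivity and rewiring.} Add an even number $n_1\in[\theta n/2,\theta n]$ of vertices, on which every star in $(\cA\times\cX)^D$ occurs equally often. Put $n_+=n+n_1$. The combined star law $\nu$ satisfies $\nu\ge\alpha$ and is within $\theta$ of $\nu_0$.

Let $\MM_1$ be the consistent matchings of the new vertices. Let $\TT_1\subset\MM_1$ be a largest set with a common $r'$-statistic. The combined vertices have at most $\binom{Dn_+}{Dn_1}|\MM_0||\MM_1|$ consistent matchings. So $\TT_0\times\TT_1$ has density at least $e^{-2\kappa n_+}$ when $\theta$ is small.

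For each assignment of the old stars, apply Lemma \ref{rewire} to its part of $U\times\TT_1$. In total we obtain at least $n^{-C}|U||\MM_1|$ labelled graphs. Their $r$-statistics are within $\gamma$ of the Markov one. Each differs from a source in $U\times\TT_1$ in at most $n_+\sqrt{2D\kappa}\le2\varepsilon n/M$ edges.

\emph{Step 3: counting the underlying graphs.} Fix one underlying marked graph. By induction on levels, its labelling is determined by the coloring $\chi$ of the old vertices and the fixed labels of the new ones.

Let $G_0$ be the old part of one source of this graph. The old part of every other source differs from $G_0$ in at most $4\varepsilon n/M$ edges. So every coloring that occurs satisfies $g(\mu_{G_0,\chi})\ge g(\mu)-4\varepsilon$. There are at most
\[
Z(G_0)e^{-ng(\mu)+4\varepsilon n}\le e^{n(s+5\varepsilon)}
\]
such colorings. Moreover,
\[
|\Omega_{n_+}|\le\tbinom{Dn_+}{Dn_1}|\cA\times\cX|^{Dn_1}|\Omega_n||\MM_1|.
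\]
By \eqref{sizeU}, we have at least $e^{-7\varepsilon n_+}|\Omega_{n_+}|$ distinct graphs when $\theta$ is small. Lemma \ref{witness} now gives $B(p)\le8\varepsilon$ for every $(\delta,\xi)$-fixed $p$.

\emph{Step 4: changing the size.} Apply Lemma \ref{plant} at size $N$. It gives $(G,x)$ with $\cD(G)\le10\varepsilon N$. Call a vertex bad if it has an inconsistent edge or its star lies outside the support of $\nu_0$. The expected fraction of bad vertices is at most $\theta+D\delta+o(1)$. Read the color $\chi$ from the star at every other vertex, and give bad vertices the color $1$.

A vertex with no bad vertex within distance $R$ has the $R$-type recorded in its star. Thus $\E g(\mu_{G,\chi})\ge g(\mu)-\varepsilon$ for small $\theta,\delta$. As in Step 3, $x$ is determined by $G$, $\chi$, and the bad vertices with their labels. So \eqref{entropy} and continuity of $\Sigma$ give $H(\chi\mid G)\ge N(s-4\varepsilon)$. By the Gibbs variational inequality,
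\[
\E\log Z(G)\ge H(\chi\mid G)+N\E g(\mu_{G,\chi})\ge N(F_n-5\varepsilon).
\]
By Lemma \ref{basic}(c), the left side is at most $NF_N+O(MN\sqrt{D\varepsilon})$. This proves \eqref{goal}. \hfill$\square$

\section{Proof of Theorem \ref{matrix}}
In this appendix, $C$ depends only on $k$ and $A_w$. Deleting the diagonal, and the last row and column if $n$ is odd, moves the profile by $O(\tau+1/n)$. We assume that this has been done. The resulting factor $1+O(1/n)$ in the variances is absorbed in \eqref{cut} below.

\begin{lemma}\label{norm}
With probability at least $1-e^{-n}$, every $z\in[-1,1]^n$ satisfies $\|Az\|_1\le C(\sqrt{n\|z\|_1}+\tau n)$.
\end{lemma}
\textit{Proof.} Let $z\in\{0,\pm1\}^n$ and $y\in\{\pm1\}^n$. Given $u$, the sum $y^\top Az$ has independent terms bounded by $2\tau$, and variance at most $2\|z\|_1$. Use Bernstein's inequality and a union bound over $6^n$ pairs. For general $z$, round the coordinates at random, preserving $\E z$ and $\E\|z\|_1$, and use Jensen's inequality. \hfill$\square$

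\emph{Step 1: profiles as free energies.} Fix $\varepsilon$ with $1/\varepsilon$ an integer at least $2$, and suppose that $\tau\le\varepsilon^8$. Put $\beta=\varepsilon^{-2}$, $K=\varepsilon^{-5}$, $D=\varepsilon^{-30}$ and $\bar u_i=\lfloor Ku_i\rfloor/K$.

A color is a point $(V_i,Y_i)$ of the grid of mesh $\varepsilon$ in $[-1,1]^k\times[-\varepsilon^{-2},\varepsilon^{-2}]^k$. For a law $\lambda$ on the possible values of $(\bar u_i,V_i,Y_i)$, define
\[
\mathcal E_\lambda(V,Y)=\rho(\emp(\bar u,V,Y),\lambda)+\frac1{\varepsilon n}\sum_{i,a}\phi\big(Y_{ia}-(AV)_{ia}\big),\qquad\phi(y)=\frac{y^2}{1+y^2}.
\]
Let $f_\lambda(A)=\log\sum_{V,Y}e^{-\beta n\mathcal E_\lambda(V,Y)}$.

Work on the event of Lemma \ref{norm}. Rounding any $V$ to the grid changes $AV$ by $C\varepsilon$ on average. Only a fraction $C\varepsilon^2$ of the entries of $AV$ lies outside the range of the grid. Rounding $AV$ as well therefore makes the second term of $\mathcal E_\lambda$ at most $C\varepsilon$. In particular, every member of the profile is within $C\varepsilon$ of some $\lambda$.

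Conversely, $\min(|y|,1)\le\varepsilon+\phi(y)/\varepsilon$. The number $q$ of colors satisfies $\log q\le C\varepsilon\beta$. Together these facts give
\begin{equation}\label{soft}
\Big|\rho(\lambda,\cP_k(A))+\frac{f_\lambda(A)}{\beta n}\Big|\le C\varepsilon .
\end{equation}

\emph{Step 2: a sparse matrix.} Take a uniform $G\in\Omega_n$ with marks in $\{\pm1\}\times\mathbb Z_K$. Couple it to $u$ so that the second components at vertex $i$ sum to $K\bar u_i$ modulo $K$.

For each half-edge at $i$ whose partner is at $j$, add $\pm\sqrt{\omega(\bar u_i,\bar u_j)/D}$ to $A'_{ij}$. In the symmetric class, the sign is the product of the signs of the two half-edges. In the other class, it is the sign of the half-edge at $i$.

Then $f_\lambda(A')$ is a log-partition function as in Theorem \ref{core}, with $r_0=1$ and Lipschitz constant $C\varepsilon^{-3}$. Thus there is a number $F(\lambda)$ with
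\begin{equation}\label{limit}
|\E f_\lambda(A')/n-F(\lambda)|\le\varepsilon\qquad\text{for }n\ge\mathrm{Tow}(C\varepsilon^{-30C_0}).
\end{equation}
Assume from now on that $n$ is this large.

Condition on $u$ and the matching. Let $\Delta_{ij}$ be the difference of the variances of $A_{ij}$ and $A'_{ij}$ for $i\ne j$. Apply Azuma's inequality to the matching, with a union bound over pairs of vertex sets, and split into the $K^2$ pairs of values of $\bar u$. With probability at least $1-e^{-n}$, this gives
\begin{equation}\label{cut}
\max_{y,z\in[-1,1]^n}\Big|\sum_{i\ne j}\Delta_{ij}y_iz_j\Big|\le Cn\Big(\frac1K+\frac{K^2}{\sqrt D}\Big)\le C\varepsilon^5n.
\end{equation}
By Lemma \ref{basic}(b), the loops contribute at most $\varepsilon n$ to $f_\lambda(A')$, except with probability $e^{-n}$. We discard them.

\emph{Step 3: comparison.} Interpolate by $A_t=\sqrt tA+\sqrt{1-t}A'$. The third derivative of $f_\lambda$ in one entry, or one symmetric pair, is at most $C\varepsilon^{-9}$. The third absolute moments of the independent variables sum to at most $n(\tau+D^{-1/2})$. Taylor expansion in each variable gives
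\[
\frac{d}{dt}\E f_\lambda(A_t)=\frac12\sum\Delta_{ij}\E\,\partial_{ij}^2f_\lambda(A_t)+O\big(\varepsilon^{-9}n(\tau+D^{-1/2})\big),
\]
where the sum is over independent positions.

With $\mathcal K=-\beta n\mathcal E_\lambda$ and Gibbs averages $\langle\cdot\rangle$,
\[
\partial_{ij}^2f_\lambda=\langle\partial_{ij}^2\mathcal K+(\partial_{ij}\mathcal K)^2\rangle-\langle\partial_{ij}\mathcal K\rangle^2 .
\]
Each derivative of $\mathcal K$ is a sum of terms that are a function of $i$ times a function of $j$. So this expression is an average, over two Gibbs samples, of a sum of at most $C$ terms $C\varepsilon^{-6}y_iz_j$ with $y,z\in[-1,1]^n$. By \eqref{cut}, the conditional means of $f_\lambda(A)$ and $f_\lambda(A')$ differ by at most $Cn/\varepsilon=C\varepsilon\beta n$.

\emph{Step 4: concentration.} Given $u$, the martingale exposing the entries of $A$ gives $f_\lambda(A)$ increments at most $C\varepsilon^{-3}$ and total conditional variance at most $C\varepsilon^{-6}n$. Bernstein's inequality for martingales applies. The conditional mean of $f_\lambda(A')$ concentrates by Lemma \ref{basic}(c) and Jensen's inequality.

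Take a union bound over an $\varepsilon$-net of laws $\lambda$, of size at most $\exp(\varepsilon^{-C})$. By \eqref{soft} and \eqref{limit}, with probability at least $1-e^{-\sqrt n}$ every member of the net satisfies
\[
|\rho(\lambda,\cP_k(A))+F(\lambda)/\beta|\le C\varepsilon .
\]
Let $\cP^\varepsilon$ be the deterministic set of net points with $-F(\lambda)/\beta\le C'\varepsilon$, for a large constant $C'$. On the same event, $\rho_H(\cP_k(A),\cP^\varepsilon)\le C''\varepsilon$.

Apply this for two values of $\varepsilon$ to one large matrix with entries $\pm\sqrt{\omega(u_i,u_j)/n}$. It shows that the sets $\cP^\varepsilon$ are Cauchy. The closed subsets of a complete metric space are complete under the Hausdorff distance. So there is a limit $\cP_k$, within $C''\varepsilon$ of $\cP^\varepsilon$.

Finally, choose $\varepsilon$ of order $\tau^{1/8}+C(\log^*n)^{-1/(30C_0)}$. If no such $\varepsilon\le1/2$ exists, the asserted bound is trivial. Almost sure convergence follows from the Borel--Cantelli lemma. \hfill$\square$

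\section{Proof of Theorem \ref{main} and Proposition \ref{converse}}
\textit{Proof of Theorem \ref{main}.} We may assume that $d_n\ge1$. Both $\tS_N$ and $\tS_n$ satisfy the hypotheses of Theorem \ref{matrix} with $\tau=d_n^{-1/2}$ and the same kernel $\omega=W(1-(d/N)W)$. Take $k=(L+1)(F+1)$. Outside an event of probability $4e^{-\sqrt n}$, Lemma \ref{norm} holds for both, and their profiles are within
\[
\eta=C\{d_n^{-1/16}+(\log^*n)^{-c}\}.
\]
We may assume that $\eta\le1$.

Fix any weights and any signal on either graph. Let $V$ collect $\mathbf X^0,\dots,\mathbf X^L$, padded with zeros. On the other graph, choose $V'$ whose profile law is within $2\eta$ of that of $V$.

At a node, the defect in \eqref{layer} is a bounded Lipschitz function of the row of $(u,V,\tS V)$. So $V'$ satisfies the layer equations, and has the required column $X(u_i)$, with average error at most $C\eta$.

Run the network on the second graph with the free signal read from $V'$. Let $e_l$ be the mean absolute difference between its $l$-th layer and the corresponding columns of $V'$. Then $e_0\le C\eta$. Lemma \ref{norm} gives $e_l\le C(\eta+\sqrt{e_{l-1}})$. Hence $e(N,n)\le C\eta^{2^{-L}}$ on this event. Since $e(N,n)\le1$ always, taking expectations proves the theorem. \hfill$\square$

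\textit{Proof of Proposition \ref{converse}.} Suppose that $d_n\le K$, and take $\bx=\mathbf 1$ on the small graph. Its isolated nodes all have the same output, and their expected fraction is at least $e^{-2K}$. So with probability at least $e^{-2K}/2$, its output law has an atom of mass at least $e^{-2K}/2$.

A signal on the large graph that matches within $\eta$ satisfies $\|\bx-\mathbf 1\|_1\le2\eta N$. By Lemma \ref{norm}, its output law is within $C(\sqrt\eta+d^{-1/2})$ of $\emp(\tanh(\tS_N\mathbf 1))$. By the central limit theorem for pairs of rows, the latter law approaches, in probability, that of $\tanh Z$, where $Z$ is centered Gaussian with variance $1-d/N\in[1/2,1]$.

These laws form a compact family without atoms. They are therefore at distance at least $c(K)>0$ from every law with an atom of mass $e^{-2K}/2$. So $\eta$ is bounded below with probability bounded below. \hfill$\square$

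\end{document}
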